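\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{A Short Proof of the Algebraic Rates for Low-Rank Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-1 iKFAD (R-iKFAD) is a momentum optimiser whose friction is an outer product of row and column averages of the squared momentum. Rajpal and Leimkuhler showed that, for a strongly convex objective and no linear damping, its energy decays exactly at order $t^{-1}$ when the stabiliser $\epsilon$ is zero and at order $t^{-1/2}$ when it is positive. Their proof passes through LaSalle's principle, a compactness argument and an iteration over time windows. Here we give a direct proof that needs none of these and treats both regimes together. The quantity $1/\E+\epsilon/(2\E^2)$, where $\E$ is the energy, has a bounded derivative, and adding two explicit bounded corrections makes that derivative uniformly positive. It therefore grows linearly in time, which gives all four bounds. The proof does not require the objective to be $C^2$, and it is uniform in $\epsilon\in[0,1]$, so it also locates the crossover between the two rates at times of order $1/\epsilon$.
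\end{abstract}

\section{Introduction}

Adam~\citep{KiBa2015} adapts its step in each coordinate, at the price of storing a second moment for every parameter. Adafactor~\citep{ShSt2018} lowers that price by keeping only the row and column sums of each second-moment matrix. Friction-adaptive methods leave the step alone and adapt the damping, through a single coefficient in KFAD~\citep{KaLeSt2023} or one coefficient per parameter in iKFAD~\citep{KaRaLe2026}. \citet{RaLe2026} combined the two ideas in Rank-1 iKFAD (R-iKFAD), which stores the friction of an $m\times n$ layer in $m+n$ numbers.

Their main theorem concerns the continuous-time dynamics without linear damping, where the friction fades as the system comes to rest. It gives matching algebraic upper and lower bounds on the energy. The proof first establishes convergence by LaSalle's invariance principle. It then rescales the trajectory near the minimiser and argues by contradiction, using the Arzel\`a--Ascoli theorem, that every late time window carries enough kinetic energy. A well-chosen matrix entry turns this into a loss of energy on each window, and the resulting recursion is solved. The loss estimate and the lower bound are each worked out separately for the two settings of the stabiliser.

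We show that the theorem follows from differentiating four explicit functions along the trajectory and integrating the resulting inequalities. There is no limiting argument, and convergence comes out as a consequence of the rate. The only outside result we use is the existence, uniqueness and continuation theorem for ordinary differential equations with a locally Lipschitz right-hand side.

\section{Methodology: Rank-1 iKFAD}\label{sec:method}

The state consists of a position $X$ and a momentum $P$ in $\mathbb R^{m\times n}$, a row factor $R\in\mathbb R^m$ and a column factor $C\in\mathbb R^n$. The dynamics of \citet{RaLe2026} read
\begin{subequations}\label{eq:system}
\begin{align}
\dot X&=P,\\
\dot P&=-\nabla f(X)-\tilde\xi\odot P-\gamma P,\\
\dot R_i&=\frac1\mu\sum_jP_{ij}^2-\alpha R_i,\label{eq:R}\\
\dot C_j&=\frac1\mu\sum_iP_{ij}^2-\alpha C_j,\label{eq:C}
\end{align}
\end{subequations}
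where $\odot$ multiplies entry by entry and
\[
\tilde\xi_{ij}=\frac{R_iC_j}{s+\epsilon},\qquad s=\sum_iR_i .
\]
We write $\epsilon$ for their stabiliser $\epsilon_{\mathrm{stab}}$ and set $\tilde\xi=0$ when $s+\epsilon=0$.

\paragraph{Standing Assumptions.}
Throughout the paper, $f$ is $m_f$-strongly convex with $m_f>0$, its gradient is locally Lipschitz, and $X^*$ is its minimiser. The parameters satisfy $\alpha,\mu>0$ and $\gamma,\epsilon\ge0$. All entries of $R(0)$ and $C(0)$ are nonnegative. When $\epsilon=0$ we take $R(0)=C(0)=0$, as \citet{RaLe2026} do.

\paragraph{Energy.}
Progress is measured by
\[
\E(t)=f(X(t))-f(X^*)+\tfrac12\|P(t)\|_F^2 .
\]

\section{Theoretical Results}

The three theorems below are due to \citet{RaLe2026}, apart from slightly weaker hypotheses and the uniform estimate \eqref{eq:uniform}. Our subject is the third. The first two take a few additional lines, so we include them. Appendix~\ref{app:proofs} contains complete proofs.

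We begin with linear damping, for which a global Lipschitz bound on $\nabla f$ turns out to be unnecessary.

\begin{theorem}[Exponential convergence for $\gamma>0$]\label{thm:exp}
If $\gamma>0$, then for some $M,\rho>0$ and all $t\ge0$,
\[
f(X(t))-f(X^*)+\|X(t)-X^*\|_F^2+\|P(t)\|_F^2+\|R(t)\|_2^2+\|C(t)\|_2^2\le Me^{-\rho t}.
\]
\end{theorem}

The adaptive friction alone still brings the system to rest.

\begin{theorem}[Convergence when $\gamma=0$]\label{thm:conv}
If $\gamma=0$, then $(X,P,R,C)\to(X^*,0,0,0)$ as $t\to\infty$.
\end{theorem}

The main theorem gives the speed of this convergence. Its original statement also asks that $f$ be $C^2$ near $X^*$.

\begin{theorem}[Algebraic rates]\label{thm:rates}
Let $\gamma=0$ and $\E(0)>0$. There are positive constants $a,A$ (if $\epsilon>0$) or $b,B$ (if $\epsilon=0$) such that, for all $t\ge0$,
\[
\frac a{\sqrt{1+t}}\le\E(t)\le\frac A{\sqrt{1+t}}\quad(\epsilon>0),
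\qquad\qquad
\frac b{1+t}\le\E(t)\le\frac B{1+t}\quad(\epsilon=0).
\]
Moreover, for $\epsilon\le1$ there are $d,D>0$, independent of $\epsilon$ and $t$, such that
\begin{equation}\label{eq:uniform}
d\left(\frac1{1+t}+\sqrt{\frac{\epsilon}{1+t}}\right)\le\E(t)\le D\left(\frac1{1+t}+\sqrt{\frac{\epsilon}{1+t}}\right).
\end{equation}
\end{theorem}

The two terms in \eqref{eq:uniform} balance at $1+t=1/\epsilon$, when $\E$ is of order $\epsilon$. For fixed $\alpha$ and $\mu$, this confirms the crossover scale that \citet{RaLe2026} found by formal averaging and by numerical integration.

\subsection{Formal rate calculation}

The following heuristic explains our choice of functions and is not used in the proofs. If $\|P\|_F^2$ and every factor were comparable to $\E$, then $-\dot\E$ would be comparable to $\E^3/(\E+\epsilon)$. Equivalently,
\begin{equation}\label{eq:Phi}
\Phi=\frac1\E+\frac{\epsilon}{2\E^2}
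\end{equation}
would grow at a rate bounded above and away from zero.

Two things can stall this growth. First, the energy may be almost entirely potential. The restoring force then drives down $\langle X-X^*,P\rangle_F/\E$. Second, the motion may take place in an entry $(i,j)$ for which $R_i$ or $C_j$ is small compared with $\E$. That motion then charges the small factor, and so drives down
\begin{equation}\label{eq:L}
L=\sum_ie^{-R_i/(\theta\E)}+\sum_je^{-C_j/(\theta\E)},
\end{equation}
a smooth count of the factors lying below a threshold $\theta\E$. Both quantities are bounded, which suggests subtracting them from a multiple of $\Phi$. The proof verifies that such a combination increases at rate at least $1/2$ at every instant.

\subsection{Related Work: Nonlinear Damping and Factored Optimisers}

The closest work is \citet{RaLe2026}, which contains the only earlier proof of Theorem~\ref{thm:rates} known to us. We take several ideas from it: the energy and boundedness estimates, the comparison of the factor totals with $\E$, the differentiation of $1/\E$ and $1/\E^2$ for the lower bounds, and the observation that $P_{ij}^2$ feeds both $R_i$ and $C_j$. That paper obtains the comparison only for large times, after proving convergence. An exponential weight lets us obtain it directly.

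Correcting the energy by a position--momentum product, weighted by a power of the energy, is a classical device for nonlinear damping~\citep{HaZu1988}. \citet[Proposition~3.1]{GhGoHa2017} use it to prove two-sided bounds of order $t^{-1}$ for $u''+|u'|^2u'+Au=0$, and our Lemma~\ref{lem:virial} is a version of it. The unweighted product is used for $\gamma>0$ by \citet{RaLe2026}. In the equation of Ghisi, Gobbino and Haraux the current velocity determines the dissipation. Here the dissipation also depends on two memory variables, and the function $L$ is what we add to handle them. It was suggested by the identity $\sum_jP_{ij}^2/R_i=\mu\ddt\log R_i+\alpha\mu$, whose discrete counterpart is familiar from analyses of Adam and Adagrad~\citep{DeBoBa2022}. The general strategy of making a Lyapunov function strict by adding auxiliary functions is developed by \citet{MaMa2009}.

\section{Conclusion}

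Both algebraic rates of R-iKFAD express the linear growth of the single quantity $\Phi$, which we have proved by elementary differential inequalities. The argument removes the $C^2$ hypothesis and describes the passage from one rate to the other. We have not tried to optimise the constants. Like the original analysis, ours covers the deterministic flow and does not address the discretised or stochastic algorithm.

\begin{thebibliography}{9}

\bibitem[D\'efossez et~al.(2022)]{DeBoBa2022}
A.~D\'efossez, L.~Bottou, F.~Bach and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Ghisi et~al.(2017)]{GhGoHa2017}
M.~Ghisi, M.~Gobbino and A.~Haraux.
Quantization of energy and weakly turbulent profiles of the solutions to some damped second order evolution equations.
arXiv:1701.08604, 2017.

\bibitem[Haraux and Zuazua(1988)]{HaZu1988}
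A.~Haraux and E.~Zuazua.
Decay estimates for some semilinear damped hyperbolic problems.
\emph{Archive for Rational Mechanics and Analysis}, 100:191--206, 1988.

\bibitem[Karoni et~al.(2023)]{KaLeSt2023}
A.~Karoni, B.~Leimkuhler and G.~Stoltz.
Friction-adaptive descent: a family of dynamics-based optimization methods.
arXiv:2306.06738, 2023.

\bibitem[Karoni et~al.(2026)]{KaRaLe2026}
A.~Karoni, R.~Rajpal, B.~Leimkuhler and G.~Stoltz.
Adaptive momentum and nonlinear damping for neural network training.
arXiv:2602.00334, 2026.

\bibitem[Kingma and Ba(2015)]{KiBa2015}
D.~P. Kingma and J.~Ba.
Adam: a method for stochastic optimization.
In \emph{International Conference on Learning Representations}, 2015.

\bibitem[Malisoff and Mazenc(2009)]{MaMa2009}
M.~Malisoff and F.~Mazenc.
\emph{Constructions of Strict Lyapunov Functions}.
Springer, 2009.

\bibitem[Rajpal and Leimkuhler(2026)]{RaLe2026}
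R.~Rajpal and B.~Leimkuhler.
Low-rank friction for memory-efficient transformer pretraining.
arXiv:2609.30342, 2026.

\bibitem[Shazeer and Stern(2018)]{ShSt2018}
N.~Shazeer and M.~Stern.
Adafactor: adaptive learning rates with sublinear memory cost.
arXiv:1804.04235, 2018.

\end{thebibliography}

\appendix
\section{Rank-1 iKFAD Convergence Analysis}\label{app:proofs}

The standing assumptions of Section~\ref{sec:method} remain in force. We abbreviate
\[
Y=X-X^*,\qquad K=\|P\|_F^2,\qquad q=\sum_iR_i+\sum_jC_j,\qquad \nu=m_f^{-1/2}.
\]
Strong convexity enters through the two inequalities
\begin{equation}\label{eq:convex}
\E\ge\frac{m_f}2\|Y\|_F^2+\frac K2,
\qquad
\langle Y,\nabla f(X)\rangle_F\ge f(X)-f(X^*)+\frac{m_f}2\|Y\|_F^2 .
\end{equation}

\subsection{Basic estimates and boundedness}

\begin{lemma}[Boundedness]\label{lem:basic}
System \eqref{eq:system} has a unique solution on $[0,\infty)$. Its factors are nonnegative, $0\le\tilde\xi_{ij}\le q\le q_{\max}:=\max\{q(0),4\E(0)/(\alpha\mu)\}$, and
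\begin{equation}\label{eq:basic}
0\le-\dot\E=\gamma K+\sum_{i,j}\tilde\xi_{ij}P_{ij}^2\le2(\gamma+q)\E,
\qquad
\dot q\le\frac4\mu\E-\alpha q .
\end{equation}
If $\E(0)>0$, then $\E(t)>0$ for all $t$.
\end{lemma}

\begin{proof}
Whatever the friction, \eqref{eq:R}--\eqref{eq:C} keep the factors nonnegative, and $\sum_iR_i$ and $\sum_jC_j$ both solve $\dot z=K/\mu-\alpha z$. If $\epsilon>0$, the vector field is locally Lipschitz near every such state. If $\epsilon=0$, the two sums start at zero and so remain equal. Replacing $\tilde\xi_{ij}$ by $2R_iC_j/(\|R\|_1+\|C\|_1)$, with value $0$ at the origin, then leaves the solutions unchanged. This function is positively homogeneous of degree one and locally Lipschitz off the origin, hence Lipschitz. In both cases there is a unique local solution.

Since $R_i\le s$, we have $0\le\tilde\xi_{ij}\le C_j\le q$. Differentiating $\E$ and $q$ and using $K\le2\E$ gives \eqref{eq:basic}. Hence $\E\le\E(0)$ and $q\le q_{\max}$. By \eqref{eq:convex} the solution is bounded, so it is global. Finally, \eqref{eq:basic} gives $\E(t)\ge\E(0)e^{-2(\gamma+q_{\max})t}$.
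\end{proof}

\begin{lemma}[The position--momentum product]\label{lem:virial}
Let $\E(0)>0$, and put $v=\langle Y,P\rangle_F/\E$ and $\kappa=\frac32+(\gamma+q_{\max})^2/(2m_f)$. Then $|v|\le\nu$ and
\begin{equation}\label{eq:virial}
1+\dot v\le\kappa\frac K\E-\nu\frac{\dot\E}\E .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:convex}, $\E\ge\sqrt{m_f}\,\|Y\|_F\|P\|_F$, so $|v|\le\nu$. By \eqref{eq:convex} and Young's inequality,
\begin{align*}
\ddt\langle Y,P\rangle_F
&=K-\langle Y,\nabla f(X)\rangle_F-\langle Y,\tilde\xi\odot P+\gamma P\rangle_F\\
&\le K-\Bigl(\E-\frac K2\Bigr)-\frac{m_f}2\|Y\|_F^2+(\gamma+q_{\max})\|Y\|_F\sqrt K
\;\le\;\kappa K-\E .
\end{align*}
Thus $\dot v\le\kappa K/\E-1-v\dot\E/\E$, and \eqref{eq:virial} follows because $v\le\nu$ and $\dot\E\le0$.
\end{proof}

\subsection{Geometric convergence}

This subsection is not needed for the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
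Put $\rho_0=(\kappa/\gamma+\nu)^{-1}$. If $\E(0)>0$, inserting $\gamma K\le-\dot\E$ in \eqref{eq:virial} gives $\ddt\log\E\le-\rho_0(1+\dot v)$. Since $\rho_0|v|\le1$, integration yields $\E(t)\le\E(0)e^{2-\rho_0t}$. This also holds if $\E(0)=0$, for then $\E\equiv0$. By \eqref{eq:basic}, $q=O(e^{-\rho t})$ whenever $0<\rho<\min\{\rho_0,\alpha\}$. The quantity in the theorem is at most a constant multiple of $\E+q^2$.
\end{proof}

\subsection{The case \texorpdfstring{$\gamma=0$}{gamma=0}}

From now on $\gamma=0$. We prove the rates first and deduce convergence afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Divide the factors and the squared momenta by the energy, writing
\[
r_i=\frac{R_i}\E,\qquad c_j=\frac{C_j}\E,\qquad k_{ij}=\frac{P_{ij}^2}\E,\qquad S=\sum_{i,j}r_ic_jk_{ij}.
\]
Note that $\sum_{i,j}k_{ij}=K/\E\le2$.

\smallskip\emph{The factors are at most of order $\E$.}
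Let $w=qe^{2q/\alpha}/\E$. By \eqref{eq:basic},
\[
\dot w\le\Bigl(1+\frac{2q}\alpha\Bigr)e^{2q/\alpha}\Bigl(\frac4\mu-\frac{\alpha q}\E\Bigr)+2qw
=\frac4\mu\Bigl(1+\frac{2q}\alpha\Bigr)e^{2q/\alpha}-\alpha w .
\]
Since $q\le q_{\max}$, this keeps $w$ below a constant $Z\ge1$ that does not depend on $\epsilon$. Therefore
\begin{equation}\label{eq:Z}
q\le Z\E\qquad(t\ge0).
\end{equation}

\smallskip\emph{The derivative of $\Phi$.}
For $\Phi=1/\E+\epsilon/(2\E^2)$, the energy identity in \eqref{eq:basic} becomes
\[
\dot\Phi=-\frac{\E+\epsilon}{\E^3}\,\dot\E=\frac{\E+\epsilon}{s+\epsilon}\sum_{i,j}r_ic_jk_{ij},
\]
except when $s+\epsilon=0$, in which case $\dot\Phi=S=0$. By \eqref{eq:Z} we have $s+\epsilon\le Z(\E+\epsilon)$, $c_j\le Z$, and $(\E+\epsilon)r_i=R_i+\epsilon r_i\le Z(s+\epsilon)$. Hence
\begin{equation}\label{eq:Phidot}
\frac SZ\le\dot\Phi\le2Z^2,
\qquad\text{and also}\qquad
-\frac{\dot\E}\E\le\E\dot\Phi\le\E(0)\dot\Phi .
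\end{equation}

\smallskip\emph{Kinetic energy dissipates or charges a factor.}
Because $\E$ does not increase, \eqref{eq:R}--\eqref{eq:C} give
\[
\mu\dot r_i\ge\sum_jk_{ij}-\alpha\mu r_i,\qquad \mu\dot c_j\ge\sum_ik_{ij}-\alpha\mu c_j .
\]
For $\theta>0$ let $L=\sum_ie^{-r_i/\theta}+\sum_je^{-c_j/\theta}$, so that $0\le L\le m+n$. For $x,y\ge0$ we have $xe^{-x}\le1$ and
\[
e^{-x}+e^{-y}\ge1-(1-e^{-x})(1-e^{-y})\ge1-xy .
\]
Applying these two facts in turn,
\begin{equation}\label{eq:charge}
-\mu\theta\dot L
\ge\sum_{i,j}k_{ij}\bigl(e^{-r_i/\theta}+e^{-c_j/\theta}\bigr)-\alpha\mu\theta(m+n)
\ge\frac K\E-\frac S{\theta^2}-\alpha\mu\theta(m+n).
\end{equation}

\smallskip\emph{Linear growth of $\Phi$.}
Choose $\theta$ so that $\kappa\alpha\mu\theta(m+n)=\frac12$, and put $\Lambda=\kappa Z/\theta^2+\nu\E(0)$. In \eqref{eq:virial}, bound $K/\E$ by \eqref{eq:charge}, and then bound $S$ and $-\dot\E/\E$ by \eqref{eq:Phidot}. The result is
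\[
\ddt\bigl(\Lambda\Phi-\kappa\mu\theta L-v\bigr)\ge\frac12 .
\]
Here $0\le\kappa\mu\theta L\le1/(2\alpha)$ and $|v|\le\nu$. Integrating this inequality and $0\le\dot\Phi\le2Z^2$ gives, with $t_0=1/\alpha+4\nu$,
\begin{equation}\label{eq:linear}
\Phi(0)+\frac{\max\{t-t_0,0\}}{2\Lambda}\le\Phi(t)\le\Phi(0)+2Z^2t\qquad(t\ge0).
\end{equation}
Since $\Phi(0)>0$, the ratio $\Phi(t)/(1+t)$ lies between two positive constants. If $\epsilon=0$, then $\Phi=1/\E$. If $\epsilon>0$, then $\epsilon/2\le\Phi\E^2\le\E(0)+\epsilon/2$. This proves the upper and lower bounds in both regimes.

\smallskip\emph{Uniformity in the stabiliser.}
The constants $Z$, $\Lambda$ and $t_0$ do not depend on $\epsilon$, and for $\epsilon\le1$ the value $\Phi(0)$ lies between $1/\E(0)$ and $1/\E(0)+1/(2\E(0)^2)$. The bounds on $\Phi(t)/(1+t)$ are therefore uniform for $\epsilon\le1$. Solving \eqref{eq:Phi} for the energy,
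\[
\E=\frac1{2\Phi}+\sqrt{\frac1{4\Phi^2}+\frac\epsilon{2\Phi}},
\]
and \eqref{eq:uniform} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
If $\E(0)=0$, then $X\equiv X^*$, $P\equiv0$ and $q(t)=q(0)e^{-\alpha t}$. Otherwise $\E\to0$ by Theorem~\ref{thm:rates}. Then $(X,P)\to(X^*,0)$ by \eqref{eq:convex}, and $q\to0$ by \eqref{eq:Z}.
\end{proof}

\end{document}
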